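# Total variation bounds and the exact parameter rule for $l_0$-regularization of an elliptic inverse source problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the $l_0$-penalty, which ignores amplitudes, nevertheless bounds the size of regularized solutions. We study global minimizers for an elliptic inverse source problem on a square, with a Lipschitz coefficient, distributed data and a penalty that counts point sources. This problem is the fine-mesh limit of a finite element problem of Muoi and Hiep. Let the regularization parameter $\alpha$ and the ratio $\delta^2/\alpha$ be small, where $\delta$ is the noise level. We prove that the largest total variation of a minimizer, over sources of total variation at most one, lies between constant multiples of $\alpha^{-c\delta^2/\alpha}$ and $\alpha^{-C\delta^2/\alpha}$. We deduce that an a priori rule gives weak* convergence for all measure-valued sources if and only if $\alpha\to0$ and $\delta^2|\log\delta|=O(\alpha)$. For a constant coefficient and exact data, we also prove that every best approximation by $N$ point sources has at most a universal multiple of the total variation of the source.

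**Keywords** $l_0$-regularization · Inverse source problem · Point sources · Parameter choice · Optimal cubature

## 1 Introduction

In this paper, $\Omega=(-1,1)^2$, the coefficient $a$ is positive and Lipschitz on $\bar\Omega$, and $A=-\operatorname{div}(a\nabla\,\cdot)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_B$ for the norm of $L^2(B)$. The operator $A$ is an isomorphism from $V=H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$ [8, Theorem 3.2.1.2]. We give $V$ the norm $\|\phi\|_V=\|A\phi\|$, which is equivalent to $\|D^2\phi\|$.

Let $\mathcal M=C_0(\Omega)^*$ be the space of finite signed measures on $\Omega$. For $\mu\in\mathcal M$, $\|\mu\|_1$ is the total variation and $\|\mu\|_0$ is the number of points in the support. The state $K\mu\in L^2(\Omega)$ is defined by

$$(K\mu,A\phi)=\langle\mu,\phi\rangle,\qquad\phi\in V.$$

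The operator $K$ is injective, equals $A^{-1}$ on $L^2(\Omega)$, and satisfies $\|K\mu\|\le C\|\mu\|_1$. Unless we say otherwise, the positive constants $c,C$ depend only on $a$. We want to recover $y\in\mathcal M$ from data $u^\delta$ with

$$\|u^\delta-Ky\|\le\delta. \tag{1}$$

Muoi and Hiep [12] apply a proximal method to the $l_0$-regularization of this problem. In their finite element problem [12, (40)–(41)], the unknown $y_h$ is piecewise linear. The penalty counts the nonzero numbers $(y_h,\varphi_j)$, where $\varphi_j$ is the hat function of the node $z_j$. These numbers form the load vector, so the unknown is in effect the measure $\sum_j(y_h,\varphi_j)\delta_{z_j}$. We will show that under mesh refinement their problem becomes

$$\min_{\mu\in\mathcal M}\ \Theta(\mu):=\tfrac12\|K\mu-u^\delta\|^2+\alpha\|\mu\|_0. \tag{2}$$

Neither term of $\Theta$ controls amplitudes, since two close atoms of opposite sign can have huge weights and a tiny state. This leads to our question: *is the total variation of the minimizers bounded by that of the source, and how much noise does such a bound tolerate?*

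Lorenz [11] showed that pure $l_0$-regularization works in the singular basis but can fail completely in other bases. Wang et al. [14] obtain convergence by adding a convex penalty. Plato and Hofmann [13] treat the pure penalty under a two-sided estimate $\|Ku\|\simeq\|u\|_{\ell_s}$, which fails for point sources. If the total variation itself is the penalty, the classical rule $\alpha\to0$, $\delta^2/\alpha\to0$ gives weak* convergence [3].

For exact data, our question concerns the stability of cubature formulas with optimal nodes and weights. Karvonen et al. [10] prove positivity of such weights in one dimension for totally positive kernels. For multivariate Sobolev kernels, their bounds involve the fill distance and separation of the nodes, as do the bounds for Lebesgue constants in [9]. No such geometric information is available in advance for optimal nodes. Optimal nodes for the related plate problem are studied in [4], and rates for equal weights in negative Sobolev norms in [6].

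We prove the following results, where $c_0>0$ is a small constant.

- For $\delta^2\le c_0\alpha$, every solution of (2) satisfies $\|\mu\|_1\le C\|y\|_1(2+\|y\|_1/\sqrt\alpha)^{C\delta^2/\alpha}$. For small $\alpha$, the exponent is sharp up to a constant factor (Theorems 5.1 and 5.3).
- For constant $a$, every best $N$-term approximation $\mu$ of $Ky$ satisfies $\|\mu\|_1\le C\|y\|_1$, uniformly in $N$ and $y$ (Theorem 5.2).
- A rule $\alpha(\delta)$ gives weak* convergence for all $y\in\mathcal M$ if and only if $\alpha\to0$ and $\delta^2|\log\delta|=O(\alpha)$. Thus the classical rule is not sufficient (Theorem 6.1).
- For nonzero $y\in L^2(\Omega)$, the conditions $\alpha\to0$ and $\delta^2\le c_0\alpha$ do suffice, and the Kantorovich–Rubinstein error has exact order $\alpha^{1/6}$ (Theorem 6.2).

These results concern global minimizers, not the stationary points found by a proximal method. We do not treat the problem with an arbitrary orthonormal basis, which is left open in [12].

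Section 2 relates (2) to the finite element problem. Section 3 gives local energy estimates, and Section 4 analyzes clusters of atoms. The total variation bounds are proved in Section 5 and applied to the parameter choice in Section 6.

## 2 Existence of minimizers and the limit of the finite element problem

We begin with three elementary estimates. If $\psi_n$, $n\in\mathbb N^2$, is the sine basis of $\Omega$, then $\|K\nu\|^2\simeq\sum_n|n|^{-4}\langle\nu,\psi_n\rangle^2$. Since $|\psi_n(x)-\psi_n(z)|\le C\min\{1,|n||x-z|\}$, we obtain

$$\|K(\delta_x-\delta_z)\|^2\le Ct^2\log(1/t),\qquad x,z\in\bar\Omega,\ |x-z|\le t\le\tfrac12. \tag{3}$$

Here $\delta_z$ is read as zero for $z\in\partial\Omega$.

For $p,t>0$, define the dipole $d_{p,t}=\frac p{2t}(\delta_{(t,0)}-\delta_{(-t,0)})$, so that $\|d_{p,t}\|_1=p/t$. If $2t\le s\le1/4$, then $|\langle d_{p,t}-d_{p,s},\psi_n\rangle|\le Cp\min\{s|n|^2,|n|,1/t\}$. Hence

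$$\|K(d_{p,t}-d_{p,s})\|^2\le Cp^2\log(s/t). \tag{4}$$

Write $B_R=B(0,R)$. For $2t\le s$, let $\zeta_{t,s}\in C_c^\infty(B_s)$ be a logarithmic cutoff: $0\le\zeta_{t,s}\le1$, $\zeta_{t,s}=1$ on $\bar B_t$, and $|D^j\zeta_{t,s}|\le C|x|^{-j}/\log(s/t)$ for $j=1,2$. If $|\phi(0)|\le t$, $|\nabla\phi|\le1$ and $|D^2\phi|\le M$, then

$$\|D^2(\zeta_{t,s}\phi)\|_{\mathbb R^2}\le C\big((\log(s/t))^{-1/2}+Ms\big). \tag{5}$$

**Definition 2.1** A *best $N$-term approximation* of $u\in L^2(\Omega)$ is a minimizer of $\|K\mu-u\|$ subject to $\|\mu\|_0\le N$.

Consider shape-regular, quasi-uniform triangulations of mesh size $h$. Let $K_h\mu$ be the piecewise linear Galerkin approximation of $K\mu$. After the boundary data are subtracted, the discrete problem of [12] is to minimize

$$\Theta_h(\mu)=\tfrac12\|K_h\mu-u^\delta\|^2+\alpha\|\mu\|_0$$

over measures supported on the interior nodes. We square the residual as in [12, (17)]. Boundary entries of the load vector do not affect the state, so they vanish at a minimizer.

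**Theorem 2.1** *Let $u^\delta\in L^2(\Omega)$ and $\alpha>0$.*

*a) Problem (2) has a solution, and $u^\delta$ has a best $N$-term approximation for every $N$.*

*b) Every sequence of minimizers $\mu_h$ of $\Theta_h$ with $h\to0$ has a subsequence along which the number of atoms is constant, and the atoms and weights converge to those of a solution of (2).*

*Proof* Take a minimizing sequence in a), or the sequence in b). Comparison with the zero measure bounds the states and the number of atoms. Along a subsequence there are $M$ atoms, converging to the points of a set $Z\subset\bar\Omega$, and the states converge weakly to some $f$.

We claim that $f=K\mu$ with $\mu$ supported in $Z\cap\Omega$. It suffices to show that $(f,A\phi)=0$ for all $\phi\in V$ vanishing on $Z$. Finite sine sums vanishing on $Z$ are dense among such $\phi$. By (5), we may therefore assume that $\phi$ is smooth and vanishes near $Z$. The claim is then immediate in case a), and lower semicontinuity proves a).

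In case b), put $u_h=K_h\mu_h$ and let $I_h$ be the nodal interpolation. Choose a smooth $\eta$ that vanishes near $Z$ and equals one near $\operatorname{supp}\phi$. The inverse and interpolation estimates [5] give

$$\|\nabla u_h\|\le C/h,\qquad\|\nabla(\eta^2u_h-I_h(\eta^2u_h))\|\le C,$$

with constants depending also on $\eta$ and the sequence. Testing the discrete equation with $I_h(\eta^2u_h)$ gives $\|\eta\nabla u_h\|^2\le C/h$. Thus

$$(u_h,A\phi)=(a\nabla u_h,\nabla(\phi-I_h\phi))=O(h^{1/2}),$$

and the claim follows.

The Ritz projection $R_h$ satisfies $\sup|\phi-R_h\phi|\le Ch\|\phi\|_V$ [5]. By duality, $\|(K-K_h)\nu\|\le Ch\|\nu\|_1$. Moving the atoms of a solution of (2) to nearby nodes and using (3), we get $\limsup\Theta_h(\mu_h)\le\min\Theta$. On the other hand,

$$\Theta(\mu)+\alpha(M-\|\mu\|_0)\le\liminf\Theta_h(\mu_h).$$

So $\mu$ solves (2) and has exactly $M$ atoms. The discrete states of the $M$ unit atoms converge to linearly independent functions. Hence the weights converge too. $\square$

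**Remark 2.1** Since $|(y_h,\varphi_j)|\le Ch\|y_h\|$, the norms $\|y_h\|$ of the discrete minimizers grow at least like $1/h$ for fixed $\alpha$, unless zero solves (2). This is why we work with the total variation rather than the $L^2$-norm.

## 3 Local energy estimates

Two situations can be treated together.

**Assumption 1** *The measure $\mu=\sum_iw_i\delta_{x_i}$ is nonzero, has support $X$, and one of the following holds.*

*(I) $\mu$ solves (2), the data satisfy (1), and $\delta^2\le c_0\alpha$.*

*(II) $a$ is constant, $u^\delta=Ky$, and $\mu$ is a best $N$-term approximation of $u^\delta$. In this case we put $\alpha=\delta=0$.*

The constant $c_0\le1/2$ will be fixed in Section 5. Assumption 1 is in force up to and including Lemma 5.1. In both cases, $\Theta(\mu)\le\Theta(\mu')$ whenever $\|\mu'\|_0\le\|\mu\|_0$. We write $e=u^\delta-Ky$ and $\Omega(x,R)=B(x,R)\cap\Omega$.

For a finite set $Y\subset\Omega$, let $V_Y=\{\phi\in V:\phi|_Y=0\}$, and let $v_Y$ be the orthogonal projection in $V$ of $Ku^\delta$ onto $V_Y$. The orthogonal complement of $\{K\delta_z:z\in Y\}$ is $AV_Y$. Hence $Av_Y=u^\delta-K\mu_Y$, where $\mu_Y$ is the least squares fit supported in $Y$, and

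$$(Av_Y,A\phi)=\langle y,\phi\rangle+(e,A\phi),\qquad\phi\in V_Y. \tag{6}$$

Put $v=v_X=K(u^\delta-K\mu)$ and $H(Y)=\|v_Y-v_{X\cup Y}\|_V$. If $\#Y\le\#X$, optimality and the Pythagorean theorem give

$$0\le\|v_Y\|_V^2-\|v\|_V^2\le H(Y)^2,\qquad\|v-v_Y\|_V\le2H(Y). \tag{7}$$

Let $k\ge1000$ be an integer. Until $k$ is fixed in Lemma 3.3, constants do not depend on it. The next lemma is a Caccioppoli inequality, based on the Poincaré inequality for functions with many zeros familiar from spline theory [7].

**Lemma 3.1** *Let $x\in\bar\Omega$ and $0<R\le1/32$. Let $\eta\in C_c^\infty(B(x,2R))$ be a standard cutoff, equal to one on $B(x,R)$. There is $G\subset\Omega$ with $\#G\le k$ such that, for every finite $Y\supset G$,*

$$\|\eta v_Y\|_V\le C\big(k^{-1/2}\|D^2v_Y\|_{\Omega(x,3R)}+R\,|y|(\Omega(x,3R))+\delta\big).$$

*Proof* Choose a power of two $\ell\in[7R/\sqrt k,14R/\sqrt k]$. Take the squares of the grid $\ell\mathbb Z^2$ that meet $\Omega(x,2R)$. They lie in $B(x,3R)$ and have at most $k$ vertices. Let $G$ consist of their vertices in $\Omega$.

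The function $f=v_Y$ vanishes at all vertices. On each square $Q$ we therefore have

$$\ell^{-2}\|f\|_Q+\ell^{-1}\|\nabla f\|_Q+\ell^{-1}\sup_Q|f|\le C\|D^2f\|_Q. \tag{8}$$

Put $J=k^{-1/2}\|D^2f\|_{\Omega(x,3R)}$. On $\Omega(x,2R)$, this gives $\sup|f|\le CRJ$. It also bounds the $L^2$-norms of $f$, $\nabla f$ and $Af$ there by $CR^2k^{-1/2}J$, $CRJ$ and $Ck^{1/2}J$, respectively.

Insert $\phi=\eta^2f$ in (6) and use

$$A(\eta^2f)=\eta^2Af+\eta(2fA\eta-4a\nabla\eta\cdot\nabla f)-2a|\nabla\eta|^2f.$$

With $I=\|\eta Af\|$, we obtain

$$I^2\le CIJ+CJ^2+CRJ\,|y|(\Omega(x,3R))+\delta(I+CJ).$$

Since $\|\eta f\|_V\le I+CJ$, the lemma follows. $\square$

The number $\gamma$ in the next lemma plays the role of $\sqrt{2\alpha}$ even when there is no penalty.

**Lemma 3.2** *There is $\gamma>0$ with $2\delta\le\gamma\le C\|y\|_1$ and the following properties.*

*a) Every $G\subset\Omega$ with $\#G\le k$ lies in a finite set $Y$ with $\|v-v_Y\|_V\le6\sqrt k\,\gamma$.*

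*b) If $\#Y\le\#X-k$, then $H(Y)\ge\sqrt k\,\gamma$.*

*In case (I) we take $\gamma=\sqrt{2\alpha}$.*

*Proof* In case (I), minimality gives $\|v_Y\|_V^2-\|v\|_V^2\ge\gamma^2(\#X-\#Y)$ for every $Y$. This yields a) with $Y=X\cup G$, and b) by (7). For $Y=\emptyset$ it gives $\gamma\le\|u^\delta\|\le C\|y\|_1+\gamma/2$.

In case (II) with $\#X<k$, take $\sqrt k\,\gamma=\|u^\delta\|$. Then a) holds with $Y=X\cup G$, and b) is empty.

In case (II) with $\#X\ge k$, define

$$\sqrt k\,\gamma=\inf\{H(Y):\#Y\le\#X-k\}\le\|u^\delta\|.$$

Each such $Y$ misses one of a fixed family of disjoint discs around the atoms of $\mu$. Testing $\mu-\mu_Y$ with a bump function in that disc bounds $\|v-v_Y\|_V$ from below, uniformly in $Y$. So $\gamma>0$ by (7).

Choose such a set $Y_0$ with $H(Y_0)\le2\sqrt k\,\gamma$, and put $Y=Y_0\cup G$. Since $\#Y\le\#X$, (7) gives

$$\|v_{Y_0}-v_Y\|_V^2=\|v_{Y_0}\|_V^2-\|v_Y\|_V^2\le\|v_{Y_0}\|_V^2-\|v\|_V^2\le H(Y_0)^2.$$

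Hence $\|v-v_Y\|_V\le3H(Y_0)$, which proves a). $\square$

Let $R_0\le1/32$ be a power of two, to be fixed together with $c_0$. For $x\in\bar\Omega$, let $\rho(x)$ be the largest $R\in\{R_0,R_0/2,\dots\}$ such that

$$R\,|y|(\Omega(x,8R))\le\gamma.$$

This is a stopping rule of Birman–Solomyak type [2]. If $|x'-x|\le4\rho(x)$, then $\rho(x')\ge\rho(x)/2$. Consequently, $\Omega(x,3\rho(x))$ is covered by a bounded number of discs $B(x',\rho(x'))$. We now derive uniform local bounds by comparison, in the spirit of [1].

**Lemma 3.3** *We can fix $k$, depending only on $a$, so that for all $x,z\in\bar\Omega$*

$$\|D^2v\|_{\Omega(x,\rho(x))}\le C\gamma,\qquad\#\big(X\cap B(x,\rho(x))\big)<2k,\qquad|v(x)-v(z)|\le C\gamma|x-z|^{1/2}.$$

*The constants do not depend on $R_0$.*

*Proof* Let $S=\sup_x\|D^2v\|_{\Omega(x,\rho(x))}$, which is finite. Lemma 3.1 with $R=\rho(x)$ and the covering property give, for $Y\supset G$,

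$$\|\eta v_Y\|_V\le Ck^{-1/2}(S+\|v-v_Y\|_V)+C\gamma. \tag{9}$$

Taking $Y$ from Lemma 3.2 a), we get $S\le Ck^{-1/2}S+C\sqrt k\,\gamma$. So $S\le C\sqrt k\,\gamma$ for large $k$.

Suppose that $B=B(x,\rho(x))$ contains at least $2k$ atoms, and put $Y=(X\setminus B)\cup G$. Then $\#Y\le\#X-k$ and $(1-\eta)v_Y\in V_{X\cup Y}$. By (9) and (7),

$$H(Y)\le\|\eta v_Y\|_V\le Ck^{-1/2}H(Y)+C\gamma.$$

For large $k$, this contradicts Lemma 3.2 b). We now fix $k$.

The last estimate follows from Lemma 3.2 a) with $G=\{x,z\}\cap\Omega$ and the embedding $V\subset C^{1/2}(\bar\Omega)$. $\square$

For each atom $x_i$, put

$$\rho_i=\rho(x_i),\qquad U_i=B(x_i,\rho_i),\qquad m_i=\gamma/\rho_i.$$

**Lemma 3.4** *The discs $U_i$ have bounded overlap, and $\sum_im_i\le C\|y\|_1$. If $y\in L^2(\Omega)$, then $m_i\le C\rho_i\|y\|$. Here $C$ may depend on $R_0$.*

*Proof* Let $U_i$ be a largest disc containing a given point. The centers of all other discs containing that point lie in $\Omega(x_i,2\rho_i)$. Their number is bounded by the covering property and Lemma 3.3.

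By the same lemma, a disc of radius $32R$ contains a bounded number of atoms with $\rho_i=R$. In particular, the atoms with $\rho_i=R_0$ contribute at most $C\gamma\le C\|y\|_1$ to the sum, and they satisfy $m_i\le C\rho_i\|y\|$ if $y\in L^2(\Omega)$. For the other atoms, maximality of $\rho_i$ gives

$$m_i\le2|y|(\Omega(x_i,16\rho_i)). \tag{10}$$

The Cauchy–Schwarz inequality now proves the last assertion.

Go through the discs $B(x_i,16\rho_i)$ with $\rho_i<R_0$ in order of increasing radius. Select a disc whenever it is disjoint from those already selected. Every disc then meets a selected disc of no larger radius. For each $l\ge0$, a selected disc with index $i$ meets boundedly many discs with $\rho_j=2^l\rho_i$, and these have $m_j=2^{-l}m_i$. Summing over $l$ and applying (10) to the selected discs finishes the proof. $\square$

## 4 Estimates for clusters of atoms

We want to show that $|w_i|$ is not much larger than $m_i$. The difficulty is that atoms may be far closer than $\rho_i$ to each other or to the boundary.

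We extend $a$ evenly across the sides of $\Omega$, and all other functions and measures oddly, keeping their names. Functions in $V$ extend to $H^2_{\rm loc}(\mathbb R^2)$. Antisymmetrizing test functions shows that $AK\nu=\nu$ in $\mathbb R^2$. Let $\tilde X$ be the support of the extension of $\mu$. The disc $U_i$ contains fewer than $8k$ points of $\tilde X$, and $|y|(U_i)\le4m_i$. In this section, constants do not depend on $R_0$ or $c_0$.

Let $\Gamma(x)=\frac1{8\pi}|x|^2\log|x|$, so that $\Delta^2\Gamma=\delta_0$. Put

$$E(\sigma)=\langle\sigma,\Gamma*\sigma\rangle,\qquad[f]_B=\min_M\|D^2f-M\|_B,$$

where $M$ runs over constant symmetric matrices. We call a measure *balanced* if it annihilates affine functions.

**Lemma 4.1** *Let $\sigma$ and $\xi$ be compactly supported measures on $\mathbb R^2$.*

*a) For every disc $B$ of radius $R$, $[\Gamma*\sigma]_B\le CR\|\sigma\|_1$.*

*b) If $\sigma$ has mass zero and support in $\bar B_R$, then $\|D^2\Gamma*\sigma\|_{B_{2R}}\le CR\|\sigma\|_1$.*

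*c) If $\xi$ is balanced and supported in $\bar B_R$, then $\|\xi\|_*:=\|D^2\Gamma*\xi\|_{\mathbb R^2}$ satisfies*

$$\|\xi\|_*^2=E(\xi)\le CR^2\|\xi\|_1^2,\qquad|\langle\xi,\phi\rangle|\le C\|\xi\|_*\|D^2\phi\|_{B_{2R}}\quad(\phi\in H^2(B_{2R})).$$

*Proof* The matrix $D^2\Gamma$ is $\frac1{4\pi}\log|x|$ times the identity, plus a bounded matrix. Part a) holds because $\log|x|$ has bounded mean oscillation. In b), we may replace $\log|x|$ by $\log(|x|/R)$.

In c), $\Gamma*\xi=O(\log|x|)$ and $D^j\Gamma*\xi=O(|x|^{-j})$ at infinity. Integration by parts gives $\|\xi\|_*^2=E(\xi)$. The replacement of the logarithm does not change $E(\xi)$, which gives the upper bound. For the last inequality, subtract an affine function from $\phi$, cut off between $B_R$ and $B_{2R}$, and use $\Delta^2\Gamma*\xi=\xi$ and the Poincaré inequality. $\square$

We next freeze the coefficient at $a_i=a(x_i)$ and treat the resulting error as additional noise.

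**Lemma 4.2** *a) On $U_i$ we have $a_i^2v=v^0+v^1$, where $\Delta^2v^0=y-\mu$ and*

$$\|D^2v^1\|_{U_i}\le\varepsilon_i:=C\big(\|e\|_{U_i}+\|\nabla a\|_\infty\,\gamma\,\rho_i^{1/2}\big).$$

*b) If $g=K^2\xi$ with $\xi\in\mathcal M$, then $a_i^2g=g^0+g^1$ on $U_i$, where $\Delta^2g^0=\xi$ and $\|D^2g^1\|_{U_i}\le C\rho_i^{1/2}\|g\|_V$.*

*Proof* For $f\in V$ and $\phi\in H_0^2(U_i)$, expansion of $A$ gives

$$\Big|\int(Af\,A\phi-a_i^2\Delta f\,\Delta\phi)\Big|\le C\|\nabla a\|_\infty\big(\rho_i\|D^2f\|_{U_i}+\|\nabla f\|_{U_i}\big)\|D^2\phi\|_{U_i}.$$

Moreover, $\|\nabla f\|_{U_i}\le C(\operatorname{osc}_{U_i}f+\rho_i\|D^2f\|_{U_i})$. For $f=v$, we use Lemma 3.3 and

$$\int Av\,A\phi=\langle y-\mu,\phi\rangle+\int e\,A\phi.$$

For $f=g$, we use $V\subset C^{1/2}(\bar\Omega)$ and $\int Ag\,A\phi=\langle\xi,\phi\rangle$. In each case, the Riesz theorem in $H_0^2(U_i)$ represents the error functional by a function $v^1$ or $g^1$ with the stated bound. $\square$

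Note that $\varepsilon_i=0$ in case (II), and $\varepsilon_i\le C(\sqrt{c_0}+\sqrt{R_0})\gamma$ in case (I). Put $\omega_i(s)=[v^0]_{B(x_i,s)}$.

The following lemma is the main step. Its proof compares an isolated cluster with a two-point measure and with two dilated copies of itself. The second comparison is a finite version of the Derrick–Pohozaev scaling argument.

**Lemma 4.3** *There is $\Lambda\ge64$ such that the following holds for small $R_0$. Suppose that $0<\Lambda t\le T\le\rho_i$ and that $\tilde X$ has no point with $t<|x-x_i|<T$. Put $Z=\omega_i(T)/T+m_i$. Then*

$$\omega_i(t)\le C(tZ+\varepsilon_i).$$

*If $\bar B(x_i,t)$ contains at least three points of $\tilde X$, then also $\sqrt\alpha\le C(tZ+\varepsilon_i)$.*

*Proof* **Step 1 (choice of the origin).** The mirror images of $x_i$ belong to $\tilde X$. So each side of $\Omega$ is either within $t/2$ of $x_i$, or at distance at least $T/2$. Take as origin the projection of $x_i$ onto the intersection of the near sides, or $x_i$ itself if there are none.

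Then $B_{T/2}\subset B(x_i,T)$, and $B_{T/2}\cap\Omega$ is the fraction $1/n$ of a disc, where $n\in\{1,2,4\}$. The measure $\nu=\mu|_{B_{T/2}}$ consists of the atoms in $\bar B(x_i,t)\subset\bar B_{2t}$. Put

$$q=\int d\nu,\qquad p=\int x\,d\nu,\qquad\nu_0=\nu-q\delta_0.$$

If $n=2$, then $q=0$ and $p$ is normal to the side. If $n=4$, then $q=0$ and $p=0$.

**Step 2 (the field of the other sources).** On $B_{T/2}$, the function $f=v^0-\Gamma*(y|_{B_{T/2}})$ satisfies $\Delta^2f=-\nu$ and $[f]_{B_{T/2}}\le CTZ$. Choose a polynomial $P$ of degree at most two with $\|f-P\|_{B_{T/2}}\le CT^3Z$. Let $\chi\in C_c^\infty(B_{T/3})$ be a standard cutoff, equal to one on $B_{T/4}$.

Since $f-P$ is biharmonic for $T/8<|x|<T/2$, interior estimates give

$$\Delta^2(\chi(f-P))=\psi-\nu,\qquad\|\psi\|_1\le CZ.$$

Integrating, we find $|q|\le CZ$. Convolving with $\Gamma$, we find

$$v^0=P+\Gamma*\sigma-\Gamma*\nu_0\quad\text{on }B_{T/4},\qquad\|\sigma\|_1\le CZ, \tag{11}$$

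where $\sigma=y|_{B_{T/2}}+\psi-q\delta_0$. By Lemma 4.1 a), there is a quadratic form $Q$ with

$$\|D^2(P+\Gamma*\sigma-Q)\|_{B_{8t}}\le CtZ.$$

**Step 3 (a comparison inequality).** Call $\nu'$ *admissible* if it is supported in $\bar B_{4t}$, is odd across the sides through the origin, has mass $q$ and first moment $p$, and has $j\ge0$ fewer atoms in $\Omega$ than $\nu$. Then $\xi=\nu-\nu'$ is balanced. Put $g=K^2(\xi|_\Omega)$. Comparing $\mu$ with $\mu-\xi|_\Omega$ gives

$$n\alpha j\le\langle\xi,v\rangle+\tfrac12\langle\xi,g\rangle. \tag{12}$$

By Lemma 4.1 c), Lemma 4.2 a) and Step 2,

$$a_i^2\langle\xi,v\rangle=\langle\xi,Q\rangle-\langle\xi,\Gamma*\nu_0\rangle+O\big((tZ+\varepsilon_i)\|\xi\|_*\big).$$

Next, $n\|g\|_V^2=\langle\xi,g\rangle\le C\|\xi\|_*\|g\|_V$, so $\|g\|_V\le C\|\xi\|_*$. With $g^0$ from Lemma 4.2 b), the function $g^0-\Gamma*\xi$ is biharmonic in $B_{T/2}$. The $L^2$-norm of its Hessian is at most $C\|\xi\|_*$ on that disc, and hence at most $C(t/T)\|\xi\|_*$ on $B_{8t}$. Therefore

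$$a_i^2\langle\xi,g\rangle=E(\xi)+O(\kappa\|\xi\|_*^2),\qquad\kappa=\Lambda^{-1}+R_0^{1/2}.$$

With $\nu_0'=\nu'-q\delta_0=\nu_0-\xi$, inequality (12) becomes

$$na_i^2\alpha j\le\tfrac12\big(E(\nu_0')-E(\nu_0)\big)+\langle\xi,Q\rangle+C(tZ+\varepsilon_i)\|\xi\|_*+C\kappa\|\xi\|_*^2. \tag{13}$$

**Step 4 (a two-point competitor).** If $p=0$, let $\hat\nu=q\delta_0$. Otherwise write $p=\beta\vartheta$ with $|\vartheta|=1$, choosing the sign so that $q\beta\le0$. Put

$$b=\frac{t\beta}{tq-\beta}\in[-t,0),\qquad\hat\nu=\frac{\beta-bq}{t-b}\,\delta_{t\vartheta}+\frac{tq-\beta}{t-b}\,\delta_{b\vartheta}.$$

This measure has mass $q$, first moment $p$ and vanishing second moments. It is admissible: $p\ne0$ forces $\nu$ to have at least two atoms, and $q=0$ gives $b=-t$. Moreover, $j\ge1$ if $\nu$ has at least three atoms.

The measure $\hat\nu_0=\hat\nu-q\delta_0$ satisfies $t\|\hat\nu_0\|_1\le C(|p|+tZ)$. Define

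$$\hat\xi=\nu-\hat\nu,\qquad\mathcal N=\|\hat\xi\|_*+|p|+tZ,\qquad\mathcal R=(tZ+\varepsilon_i)\mathcal N+\kappa\mathcal N^2.$$

By Lemma 4.1 b) and c),

$$\tfrac12\big(E(\hat\nu_0)-E(\nu_0)\big)=-\tfrac12\|\hat\xi\|_*^2-\langle\hat\xi,\Gamma*\hat\nu_0\rangle\le-\tfrac14\|\hat\xi\|_*^2+C(|p|+tZ)^2.$$

Since $\langle\hat\xi,Q\rangle=\langle\nu,Q\rangle$, inequality (13) gives

$$\alpha j+\|\hat\xi\|_*^2\le C\big(|p|^2+|\langle\nu,Q\rangle|+\mathcal R\big). \tag{14}$$

**Step 5 (dilated competitors).** For $\lambda=\pm2$, define $S_\lambda$ on measures by $S_\lambda\delta_x=\lambda^{-1}\delta_{\lambda x}$. The measure $\nu'=q\delta_0+S_\lambda\nu_0$ is admissible. Indeed, the origin is already an atom if $n=1$, and $q=0$ otherwise.

Since $\iint|x-z|^2\,d\nu_0\,d\nu_0=-2|p|^2$, we have

$$E(S_\lambda\nu_0)-E(\nu_0)=-\frac{\log2}{4\pi}|p|^2,\qquad\langle\xi,Q\rangle=(1-\lambda)\langle\nu,Q\rangle.$$

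The same computation shows that $S_\lambda$ preserves $\|\cdot\|_*$ on balanced measures. From

$$\xi=\hat\xi-S_\lambda\hat\xi+(\hat\nu_0-S_\lambda\hat\nu_0)$$

and Lemma 4.1 c), we get $\|\xi\|_*\le C\mathcal N$. Choose the sign of $\lambda$ so that $(1-\lambda)\langle\nu,Q\rangle\le-|\langle\nu,Q\rangle|$. Then (13) yields

$$|p|^2+|\langle\nu,Q\rangle|\le C\mathcal R. \tag{15}$$

**Step 6 (conclusion).** By (14) and (15), $\alpha j+\mathcal N^2\le C\mathcal R$, where $j$ is the number from Step 4. For large $\Lambda$ and small $R_0$, we absorb the term containing $\kappa$ and obtain

$$\alpha j+\mathcal N^2\le C(tZ+\varepsilon_i)^2.$$

Finally, (11), the identity $\nu_0=\hat\xi+\hat\nu_0$ and Lemma 4.1 a) give $\omega_i(t)\le[v^0]_{B_{2t}}\le C\mathcal N$. Both assertions follow. $\square$

**Lemma 4.4** *Let $R_0$ and $c_0$ be small. Then*

$$\omega_i(s)\le C(sm_i+\varepsilon_i),\qquad0<s\le\rho_i.$$

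*In case (I), there is a constant $\tau>0$ such that $B(x_i,\tau\rho_i)$ contains at most two points of $\tilde X$.*

*Proof* List in decreasing order, as $T_0>\dots>T_J$, the numbers $\rho_i$ and $s$ together with the distances from $x_i$ to points of $\tilde X$ that lie between them. Then $J\le8k$. Put $Z_l=\omega_i(T_l)/T_l+m_i$. Lemmas 3.3 and 4.2 give $Z_0\le C(m_i+\varepsilon_i/s)$. Furthermore,

$$Z_{l+1}\le C(Z_l+\varepsilon_i/s).$$

This follows from Lemma 4.3 if $T_l\ge\Lambda T_{l+1}$, and from the monotonicity of $\omega_i$ otherwise. Iteration proves the first assertion.

Now let $\tau\le\Lambda^{-8k}$, put $s=\tau\rho_i$, and suppose that $B(x_i,s)$ contains three points of $\tilde X$. One of the annuli $\Lambda^ls<|x-x_i|<\Lambda^{l+1}s$, $0\le l<8k$, misses $\tilde X$. Lemma 4.3 and the first assertion give

$$\gamma\le C(sm_i+\varepsilon_i)\le C(\tau+\sqrt{c_0}+\sqrt{R_0})\gamma.$$

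This is impossible when $\tau$, $c_0$ and $R_0$ are small. $\square$

## 5 Bounds for the total variation

**Lemma 5.1** *We can fix $R_0$ and $c_0$, depending only on $a$, so that*

$$|w_i|\le Cm_i\,\rho_i^{-C\|e\|_{U_i}^2/\alpha}\ \text{ in case (I)},\qquad|w_i|\le Cm_i\ \text{ in case (II)}.$$

*Proof* Let $s\le\rho_i$ and $\phi\in C_c^\infty(B(x_i,s))$. For every constant matrix $M$,

$$\langle y-\mu,\phi\rangle=\int(D^2v^0-M):D^2\phi.$$

Since $\sup|\phi|\le Cs\|D^2\phi\|_{\mathbb R^2}$, Lemma 4.4 gives

$$|\langle\mu,\phi\rangle|\le C(sm_i+\varepsilon_i)\|D^2\phi\|_{\mathbb R^2}. \tag{16}$$

Let $t$ be the smaller of $\rho_i$ and the distance from $x_i$ to $\tilde X\setminus\{x_i\}$. A bump function at scale $t$ yields

$$|w_i|\le C(m_i+\varepsilon_i/t).$$

This settles case (II).

In case (I), we may assume that $L=|w_i|/m_i$ exceeds a large constant. Then $|w_i|t\le C\varepsilon_i\le C\gamma$, so $Lt\le C\rho_i$. Hence $s=\sqrt L\,t$ lies between $2t$ and $\tau\rho_i$. By Lemma 4.4, the only points of $\tilde X$ in $B(x_i,s)$ are $x_i$ and a point $x'$ at distance $t$ from it. Apply (16) to

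$$\phi(x)=t^{-1}\zeta_{t,s}(x-x_i)\,(x-x')\cdot(x_i-x').$$

By (5), we get $|w_i|t\sqrt{\log L}\le C(|w_i|t/\sqrt L+\varepsilon_i)$. With $b=|w_i|t/\gamma$ and $\theta_i=\varepsilon_i^2/\gamma^2\le C(c_0+R_0)$, this gives

$$b^2\log L\le C\theta_i. \tag{17}$$

There is a point $z\in(X\setminus\{x_i\})\cup\partial\Omega$ within distance $t$ of $x_i$. Moving the weight $w_i$ to $z$ saves one atom. Since $v(x_i)=v(z)=0$, it raises the data term by exactly $\frac12w_i^2\|K(\delta_{x_i}-\delta_z)\|^2$. Minimality, (3) and the identity $t=b\rho_i/L$ give

$$1\le Cb^2\log(1/t)=Cb^2\log(1/b)+Cb^2\log(L/\rho_i).$$

For small $c_0$ and $R_0$, (17) makes the first term on the right at most $1/2$. Using (17) again, we obtain $\log L\le C\theta_i\log(L/\rho_i)$. As $\theta_i$ is small, this implies $L\le\rho_i^{-C\theta_i}$.

It remains to note that $\theta_i\le C(\|e\|_{U_i}^2/\alpha+\rho_i)$ and that $\rho_i^{-C\rho_i}$ is bounded. $\square$

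By decreasing $c_0$, we may assume that the exponents $C\|e\|_{U_i}^2/\alpha$ are at most one.

**Theorem 5.1** *Let $y\in\mathcal M$, let (1) hold, and let $\delta^2\le c_0\alpha$. Then every solution $\mu$ of (2) satisfies*

$$\|\mu\|_1\le C\|y\|_1\Big(2+\frac{\|y\|_1}{\sqrt\alpha}\Big)^{C\delta^2/\alpha}. \tag{18}$$

*If $y\in L^2(\Omega)$, then also*

$$\|\mu\|_1\le C\|y\|_1+C\frac{\delta^2}\alpha\|y\|. \tag{19}$$

*Proof* We may assume $\mu\ne0$. We have $\|e\|_{U_i}\le2\delta$ and $1/\rho_i=m_i/\gamma\le C\|y\|_1/\sqrt\alpha$. So (18) follows from Lemmas 5.1 and 3.4.

For (19), use $\rho^{-\theta}\le1+\theta/\rho$ for $0\le\theta\le1$. By the same two lemmas,

$$\sum_i|w_i|\le C\sum_im_i+C\max_i\frac{m_i}{\rho_i}\sum_i\frac{\|e\|^2_{U_i}}\alpha\le C\|y\|_1+C\frac{\delta^2}\alpha\|y\|.\qquad\square$$

By Theorem 2.1, the same bounds hold for $\limsup_{h\to0}\sum_j|(y_h,\varphi_j)|$ along minimizers of the finite element problem.

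**Theorem 5.2** *Let $a$ be constant. There is a universal constant $C$ such that, for all $y\in\mathcal M$ and all $N$, every best $N$-term approximation $\mu$ of $Ky$ satisfies $\|\mu\|_1\le C\|y\|_1$.*

*Proof* Scale to $a=1$ and sum the second estimate of Lemma 5.1, using Lemma 3.4. $\square$

**Remark 5.1** Equivalently, suppose that the nodes and real weights of the formula $\int\phi\,dy\approx\sum_{i\le N}w_i\phi(x_i)$ minimize the worst-case error over $\{\phi\in V:\|\Delta\phi\|\le1\}$. Then $\sum_i|w_i|\le C\|y\|_1$. No sign or regularity condition on $y$ is needed, and no condition on the geometry of the nodes.

We now show that the dependence on $\delta$ in (18) is real. The reason is that, by (4), a dipole can be compressed at a cost that is only logarithmic.

**Lemma 5.2** *There is a constant $M$ with the following property. Let $\sigma\in\mathcal M$ have finite support not containing the origin. If $\alpha$ and $t$ are small, depending on $\sigma$, and $p^2\log(1/t)\ge M\alpha$, then $\sigma+d_{p,t}$ is the only solution of (2) for $u^\delta=K(\sigma+d_{p,t})$.*

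*Proof* Put $j=\|\sigma\|_0$ and let $\mu$ be a solution, so that $\Theta(\mu)\le(j+2)\alpha$. Fix small disjoint discs around the atoms of $\sigma$, away from the origin. If one of them contained no atom of $\mu$, a bump function would bound the residual from below by a constant depending only on $\sigma$. For small $\alpha$, each of these discs therefore contains an atom of $\mu$.

Suppose that $B=B(0,t^{1/4})$ contains at most one atom of $\mu$. Let $\phi_0$ be $\zeta_{t,\sqrt t}$ times the first coordinate. If there is no such atom, put $\phi=\phi_0$. If there is one, say $z$, put $\phi=\phi_0-\phi_0(z)\chi$, where $\chi\in C_c^\infty(B)$ is a standard cutoff equal to one on $B(0,t^{1/4}/2)$. In both cases,

$$\langle\sigma+d_{p,t}-\mu,\phi\rangle=p,\qquad\|\phi\|_V\le C(\log(1/t))^{-1/2}+Ct^{1/4}.$$

Thus $\|K\mu-u^\delta\|^2\ge cp^2\log(1/t)>4\alpha$ for large $M$. This gives $\Theta(\mu)>(j+2)\alpha$, a contradiction.

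Hence $\mu$ has at least $j+2$ atoms, and its residual vanishes. Injectivity of $K$ completes the proof. $\square$

**Theorem 5.3** *Let $W(\alpha,\delta)$ be the supremum of $\|\mu\|_1$ over all $y$ with $\|y\|_1\le1$, all data satisfying (1), and all solutions $\mu$ of (2). For small $\alpha$ and $\delta^2\le c_0\alpha$,*

$$\tfrac12\,\alpha^{-c\delta^2/\alpha}\le W(\alpha,\delta)\le C\alpha^{-C\delta^2/\alpha}.$$

*Proof* The upper bound follows from (18). For the lower bound, put

$$p(\alpha)=\big(4M\alpha/\log(1/\alpha)\big)^{1/2}.$$

For small $\alpha$, we have $p=p(\alpha)\le\alpha^{1/4}$. So the condition $p^2\log(1/t)\ge M\alpha$ holds for every $t\le p$.

Take $y=d_{p,p}$ and $L=\alpha^{-c\delta^2/\alpha}$. If $L<2$, use exact data. By Lemma 5.2, the solution is $y$, and $\|y\|_1=1$. If $L\ge2$, take $u^\delta=Kd_{p,p/L}$. By (4),

$$\|u^\delta-Ky\|^2\le Cp^2\log L\le\delta^2$$

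for small $c$. By Lemma 5.2, the solution is $d_{p,p/L}$, whose total variation is $L$. $\square$

## 6 Parameter choice and convergence

**Definition 6.1** A rule $\delta\mapsto\alpha(\delta)>0$ is *convergent for $y$* if, for every sequence $\delta_n\to0$ and all data satisfying (1), all corresponding solutions of (2) converge weak* to $y$ in $\mathcal M$.

**Theorem 6.1** *A rule is convergent for every $y\in\mathcal M$ if and only if*

$$\alpha(\delta)\to0\quad\text{and}\quad\delta^2|\log\delta|=O(\alpha(\delta))\qquad\text{as }\delta\to0. \tag{20}$$

*Proof* Assume (20). For small $\delta$ we have $\delta^2\le c_0\alpha$, and the right side of (18) stays bounded. The span of the functions $K\delta_x$ is dense in $L^2(\Omega)$, so $\min\Theta\to0$. Hence $K\mu\to Ky$, that is, $\langle\mu-y,\phi\rangle\to0$ for all $\phi\in V$. Since $V$ is dense in $C_0(\Omega)$, weak* convergence follows.

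For the converse, suppose first that $\alpha(\delta_n)\ge\alpha_0>0$ for some sequence $\delta_n\to0$. Take $y\ne0$ with $\|Ky\|^2<2\alpha_0$ and use exact data. Then the solution is always zero.

It remains to consider $\alpha_n=\alpha(\delta_n)\to0$ with $\delta_n^2|\log\delta_n|/\alpha_n\to\infty$. Eventually $\alpha_n\le\delta_n$, and therefore $p(\alpha_n)/\delta_n\to0$. We choose increasing indices $n_j$ inductively and put

$$p_j=p(\alpha_{n_j}),\qquad d_j=d_{p_j,2^jp_j},\qquad d_j'=d_{p_j,2^{-j}p_j},\qquad\sigma_j=\sum_{l<j}d_l.$$

By (3) and (4), we can take $n_j$ so large that Lemma 5.2 applies to $\sigma_j+d_j'$ with $\alpha=\alpha_{n_j}$, and

$$\|K(d_j-d_j')\|\le\tfrac12\delta_{n_j},\qquad\|Kd_j\|\le2^{-j}\delta_{n_l}\quad(l<j).$$

Since $\|d_j\|_1=2^{-j}$, the series $y=\sum_{j\ge1}d_j$ converges in $\mathcal M$. The data $K(\sigma_j+d_j')$ lie within $\delta_{n_j}$ of $Ky$. The corresponding solutions $\sigma_j+d_j'$ have total variation at least $2^j-1$. By the Banach–Steinhaus theorem, they do not converge weak*. $\square$

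For example, the rule $\alpha=\delta^2|\log\delta|^{1/2}$ satisfies the classical conditions but fails for some source.

For square integrable sources, the logarithm is not needed. Let $\|\nu\|_{KR}$ be the supremum of $\langle\nu,\phi\rangle$ over all 1-Lipschitz functions $\phi$ that vanish on $\partial\Omega$.

**Theorem 6.2** *Let $0\ne y\in L^2(\Omega)$, let (1) hold, and let $\delta^2\le c_0\alpha$ and $\alpha\le1$. Then every solution of (2) satisfies*

$$c\,\alpha^{1/6}\le\|\mu-y\|_{KR}\le C\alpha^{1/6},$$

*with constants depending on $a$ and $y$. Every rule with $\alpha\to0$ and $\delta^2\le c_0\alpha$ is convergent for $y$. In particular, $\alpha=\delta^2/c_0$ gives the rate $\delta^{1/3}$.*

*Proof* Let $G$ be a uniform grid of spacing $\ell\simeq\alpha^{1/6}$ on the whole square. By (8), the distance from $Ky$ to the span of $\{K\delta_z:z\in G\}$ is

$$\sup_{\phi\in V_G,\ \|\phi\|_V\le1}(y,\phi)\le C\ell^2\|y\|.$$

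Hence $\Theta(\mu)\le C(\ell^4+\delta^2+\alpha\ell^{-2})\le C\alpha^{2/3}$. It follows that

$$\|K(\mu-y)\|\le C\alpha^{1/3},\qquad\|\mu\|_0\le C\alpha^{-1/3}.$$

Together with (19), this gives weak* convergence as in Theorem 6.1.

Let $\phi$ be 1-Lipschitz and zero on $\partial\Omega$. Mollify its odd extension radially at scale $r=\alpha^{1/6}$. The result $\phi_r\in V$ satisfies $\sup|\phi-\phi_r|\le r$ and $\|\phi_r\|_V\le C/r$. By (19),

$$\langle\mu-y,\phi\rangle\le r\|\mu-y\|_1+Cr^{-1}\|K(\mu-y)\|\le C\alpha^{1/6}.$$

For the lower bound, we use the usual distance-function test. Fix $\psi\in C_c^\infty(\Omega)$ with $(y,\psi)=1$, and put $\phi=\psi\min\{\operatorname{dist}(\cdot,\operatorname{supp}\mu),r\}$ with $r=c\,\alpha^{1/6}$. The Lipschitz constant of $\phi$ is bounded, and for small $c$

$$\langle y-\mu,\phi\rangle\ge r\big(1-\|\psi\|_\infty\|y\|(\pi r^2\|\mu\|_0)^{1/2}\big)\ge r/2.\qquad\square$$

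## 7 Conclusion and future work

For the elliptic source problem on a square, counting point sources is enough to control the total variation of global minimizers. With exact data, the bound is linear in the source and independent of $\alpha$. Noise can compress dipoles, and this makes $\delta^2|\log\delta|=O(\alpha)$, together with $\alpha\to0$, the exact condition for convergence for all measures.

Several questions remain open. Theorem 5.2 is proved only for a constant coefficient. Our bounds apply to the finite element problem only in the limit $h\to0$ with $\alpha$ fixed, and bounds uniform in $h$ would be useful. The divergent example in Theorem 6.1 is an atomic measure, and we do not know whether a single source in $L^1(\Omega)$ can replace it. Finally, the proofs compare $\mu$ only with measures that differ from it by explicit exchanges of atoms followed by a refit of the weights. It would be interesting to find an efficient extension of the proximal method whose limits satisfy these comparisons.
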